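# Learner-agnostic bounds for doubly-robust covariate shift adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly-robust (DR) estimator for covariate shift treats its two pilot estimates as black boxes, but it prescribes the final learner: one must minimize a particular empirical risk with negative weights. We ask whether the final learner can be a black box too.

Pilots with $L^2$-errors $\varepsilon_\rho$ and $\varepsilon_f$ turn $O(m)$ source labels and target covariates into a list of synthetic data sets, one of which is essentially a labeled target sample of size $m$. The list has log-length $O(m\varepsilon_\rho\varepsilon_f+\log m)$, and the product in this exponent cannot be improved. We derive two consequences. (i) Under squared loss, the risk that *any* algorithm would attain from $m$ target labels can be matched up to $O(\varepsilon_\rho\varepsilon_f+m^{-1}\log m)$. (ii) Under *any* bounded loss, the averaged learning curve of any distribution-free proper learner can be matched by a proper estimator, up to a constant factor and the same remainder. Neither result uses uniform convergence. Finally, we prove that proper learning requires exponentially many calls, even when the black box is an exact weighted least-squares solver for bounded labels.

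## 1 Introduction

A predictor is often trained on one population and used on another. Under *covariate shift*, the populations differ only in their covariate distributions, and one observes labeled source data and unlabeled target covariates. The DR estimator of Kato, Matsui and Inokuchi [12] uses a pilot estimate of the density ratio and a pilot estimate of the regression function. Lee and Ma [15, Theorem 4.1] proved that, for a well-specified class $\mathcal F$ and $n$ observations from each domain, its excess target risk is at most of order
$$
\mathsf{Err}_\rho\cdot\mathsf{Err}_f+\text{(Rademacher complexities of }\mathcal F)+n^{-1/2}.\tag{1.1}
$$

The pilots in (1.1) may come from any algorithm. The final predictor must minimize a specific signed risk over a class of small Rademacher complexity. This leaves out local averaging methods, fixed training pipelines, and problems that are learnable without uniform convergence. So we ask:

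> Given an arbitrary algorithm for labeled i.i.d. data, can one match its performance on labeled target data, up to the product of the pilot errors, without any target labels?

The answer is yes, and the price is computational. Our contributions are as follows.

1. **DR simulation.** A list of $\exp\{O(m\varepsilon_\rho\varepsilon_f+\log m)\}$ synthetic data sets can replace a labeled target sample. The product in the exponent is necessary (Theorem 3.1).
2. **Learner-agnostic guarantees.** The last two terms of (1.1) can be replaced by the supervised performance of the given algorithm and a term of order $m^{-1}\log m$ (Theorems 4.1 and 4.2). The model may be misspecified, and the true density ratio may be unbounded.
3. **The cost in calls.** With an ordinary least-squares solver, proper DR learning over $M$ functions requires $M^{\Omega(1)}$ calls, whatever the sample sizes (Theorem 5.1).

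### 1.1 Related works

**Doubly-robust learning.** Orthogonal statistical learning [6] allows a generic second stage, but assumes that it learns the *orthogonalized* loss. The DR-learner [13] assumes a stable second-stage regression, and causal Q-aggregation [14] treats a given finite dictionary. We assume only access to a learner for the original problem. The practical difficulties caused by negative weights are documented in [18]. For scalar functionals, the optimality of product remainders is established in [1, 11].

**Covariate shift.** When the density ratio is known and bounded, rejection sampling gives a black-box reduction [22]. Our sampler mixes rejection sampling with imputation. Related mixtures appear in off-policy evaluation [19], and our mixing weight resembles the relative density ratios of [20, 21]. The argument that locates a target sample in the list is approximate rejection sampling [2, 8].

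**Black-box reductions.** The closest construction is that of Hopkins, Kane, Lovett and Mahajan [10], who run a learner on all labelings or subsets of a sample and then validate. Their validation step uses order $m/\epsilon^2$ observations for accuracy $\epsilon$. We follow this template, but use $O(m)$ observations in total. Our selection bound refines a resampling argument of [17] and uses the soft-max comparison method of [5]. For stochastic convex optimization without shift, a bound of the same form was proved using convexity in [3]. Our oracle model is similar to that of [9].

## 2 Problem formulation

The covariate and label spaces are standard Borel, and all suprema are assumed measurable. The letters $C,c$ denote positive universal constants. For a kernel $K$, write $Ku(x)=\int u(x,y)K_x(dy)$. For a measure $\mu$, write $\mu u=\int u\,d\mu$.

**Assumption 1 (Covariate shift model).** The source and target laws are $P=P_X\otimes K^*$ and $Q=Q_X\otimes K^*$, and $\rho^*=dQ_X/dP_X$ exists.

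**Observational data.** We observe $n_P$ draws $(X,Y)$ from $P$ and, independently, $n_Q$ draws $X'$ from $Q_X$. Our procedures group them into independent *triples* $(X,Y,X')$.

**Pilot estimates.** We are given a function $\hat\rho$ and a kernel $\hat K$, both independent of the data. Put
$$
b(x)^2=\chi^2(K_x^*\,\|\,\hat K_x),\qquad
\mathsf{Err}_\rho=\|\hat\rho-\rho^*\|_{L^2(P_X)},\qquad
\mathsf{Err}_f=\|b\|_{L^2(P_X)}.
$$

**Assumption 2 (Pilots).** For a known integer $B\ge1$ and known $\Lambda\ge1$, $\varepsilon_\rho>0$, $\varepsilon_f>0$,
$$
0\le\hat\rho\le B,\qquad \Lambda^{-1}\le \frac{d\hat K_x}{dK^*_x}\le\Lambda,\qquad
\mathsf{Err}_\rho\le\varepsilon_\rho,\qquad \mathsf{Err}_f\le\varepsilon_f .
$$
Throughout, $\eta:=\varepsilon_\rho\varepsilon_f$.

**Remark 2.1 (The setting of [15]).** There, $|Y|\le1$, only the regression function $f^*$ is shared, and the pilot is a function $\hat f_0$. Clip $\hat f_0$ to $[-1,1]$ and round each label randomly to $\pm2$, preserving its mean. Excess squared risks do not change, and Assumption 1 now holds. Let $\hat K_x$ be the law on $\{\pm2\}$ with mean $\hat f_0(x)$. Then one may take $\Lambda=3$, and
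$$
b^2=\frac{(\hat f_0-f^*)^2}{4-\hat f_0^2}\le\frac{(\hat f_0-f^*)^2}{3}.
$$
Our upper bounds therefore hold in the error norms of [15], with the learner evaluated on rounded labels.

**Risk and excess risk.** For a loss $\ell_f(x,y)$ and a class $\mathcal F$, let
$$
R(f)=Q\ell_f,\qquad R^*=\inf_{f\in\mathcal F}R(f),\qquad \mathcal E(f)=R(f)-R^*.
$$

**Goal: learner-agnostic adaptation.** Fix $m\ge2$ and a possibly randomized learner $\mathcal A$. We want to compete with $\mathcal A(S)$, where $S\sim Q^{\otimes m}$, using $\mathcal A$ only through calls on data sets that we construct.

## 3 Doubly-robust simulation of target data

Source examples have correct labels but imperfect weights. Pseudo-labeled target covariates have correct weights but imperfect labels. We use both. Set
$$
p=\frac1{4B},\qquad \tau=\frac{\varepsilon_\rho}{\varepsilon_f},\qquad \lambda=\frac{\tau}{\tau+\hat\rho},\qquad a=p(1-\lambda)\hat\rho,\qquad\theta=p\lambda .
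$$
Given a triple $(X,Y,X')$, the *DR sampler* does exactly one of the following:

- with probability $a(X)$, it emits $(X,Y)$;
- with probability $\theta(X')$, it emits $(X',\hat Y)$, where $\hat Y\sim\hat K_{X'}$;
- otherwise, it emits nothing.

A *run* applies the sampler to a pool of $n_0=8Bm$ triples and keeps the first $m$ emitted examples, padding arbitrarily if there are too few. Let $S_1,\dots,S_T$ be the results of $T$ runs on the **same pool**, with independent randomization.

**Theorem 3.1 (List simulation).**

(a) *Under Assumptions 1 and 2, let $T=\lceil m^2e^{12\Lambda m\eta}\rceil$. Then every measurable $[0,1]$-valued function $\Phi$ of a data set satisfies*
$$
\mathbb E\min_{t\le T}\Phi(S_t)\le\mathbb E_{S\sim Q^{\otimes m}}\Phi(S)+\frac4m .
$$

(b) *Let $\varepsilon_\rho\le\varepsilon_f\le1/2$, $B=\Lambda=2$ and $1\le T\le\frac18e^{m\eta/512}$. Consider any $n_P,n_Q$ and any method that produces $T$ data sets from the observations and pilots. There are an instance satisfying Assumptions 1 and 2 and a $[0,1]$-valued $\Phi$ for which*
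$$
\mathbb E\min_{t\le T}\Phi(S_t)\ge\mathbb E_{S\sim Q^{\otimes m}}\Phi(S)+\frac12 .
$$

The proof is in Appendix B. The function $\Phi$ may depend on the unknown distributions, so it can be the target risk of $\mathcal A$.

The theorem gives the product of pilot errors an information-theoretic meaning. In the range of part (b), and up to constants and an $O(m^{-1}\log m)$ term, it is the number of nats of advice per example needed to produce a target sample.

## 4 Learner-agnostic bounds for DR covariate shift adaptation

Let $f_t=\mathcal A(S_t)$. Theorem 3.1 shows that one of these candidates is good, but we must find it without target labels. A union bound over the candidates would cost about $\sqrt{m^{-1}\log T}\ge\sqrt\eta$, which loses the product rate. We give two ways to pay only order $\eta$.

### 4.1 Squared loss: arbitrary learners

Let $\ell_f(x,y)=(y-f(x))^2$, with $|y|\le2$ and predictors taking values in $[-1,1]$. Start from the weights $w_t=1/T$ and apply the DR sampler once to each of $n_0$ fresh triples. Before the $i$-th triple, put $g_i=\sum_tw_tf_t$. If an example $(x,y)$ is emitted, update
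$$
w_t\leftarrow w_t\Big[1+\tfrac1{90}\{f_t(x)-g_i(x)\}\{y-g_i(x)\}\Big].\tag{4.1}
$$
This is a linearized Prod update [4, 7]. Output $\hat g=n_0^{-1}\sum_ig_i$.

**Theorem 4.1 (Learner-agnostic bound I).** *Suppose Assumptions 1 and 2 hold and $\min\{n_P,n_Q\}\ge16Bm$. For every learner $\mathcal A$,*
$$
\mathbb E R(\hat g)\le\mathbb E_{S\sim Q^{\otimes m}}R(\mathcal A(S))+C\Big(\Lambda\,\varepsilon_\rho\varepsilon_f+\frac{\log m}{m}\Big).
$$

The proof is in Appendix C.1. The comparison has leading constant one and holds at the actual target distribution. The learner needs no guarantee under any other distribution. If its outputs lie in a convex class, so does $\hat g$.

### 4.2 Bounded losses: proper learners

Now let $\ell_f\in[0,1]$ be arbitrary, and require the output to lie in $\mathcal F$. Averaging and curvature are no longer available, and learnability takes their place.

**Assumption 3 (Proper learner).** The outputs of $\mathcal A$ lie in $\mathcal F$. There is a non-increasing function $r$ such that, for every distribution $\mu$ and every $j\ge1$,
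$$
\mathbb E_{S\sim\mu^{\otimes j}}\,\mu\ell_{\mathcal A(S)}\le\inf_{f\in\mathcal F}\mu\ell_f+r(j).
$$

Write $\bar r(m)=m^{-1}\sum_{j\le m}r(j)$. If $r(j)\propto j^{-\gamma}$ with $0<\gamma<1$, then $\bar r(m)\le r(m)/(1-\gamma)$. For $\gamma=1$, averaging costs a logarithm.

Put $\zeta=\min\{\eta,B\varepsilon_f^2\}$ and generate $T=\lceil m^2e^{12\Lambda m\zeta}\rceil$ candidates as in Section 3, using $\lambda\equiv1$ if $\varepsilon_\rho>B\varepsilon_f$. Let $\hat f$ be a candidate minimizing the average of
$$
D_f=\hat\rho(X)\{\ell_f(X,Y)-\hat K\ell_f(X)\}+\hat K\ell_f(X')\tag{4.2}
$$
over $\lceil216\Lambda B\rceil m$ fresh triples. For squared loss, this average is the DR empirical risk of [12, 15], up to scaling and a term not depending on $f$.

**Theorem 4.2 (Learner-agnostic bound II).** *Suppose Assumptions 1–3 hold, $\min\{n_P,n_Q\}\ge225\Lambda Bm$, and $\varepsilon_f^2\ge m^{-1}\log m$. Then $\hat f\in\mathcal F$ satisfies*
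$$
\mathbb E\,\mathcal E(\hat f)\le6\,\bar r(m)+C\Big(\Lambda\,\varepsilon_\rho\varepsilon_f+\frac{\log m}{m}\Big).
$$

Since $\varepsilon_f$ is only an upper bound on the pilot error, it can always be enlarged to meet the last condition.

The main step is the following proposition. It shows that selecting from a finite subset of a learnable class costs $\log|\mathcal H|/m$ rather than its square root, apart from a term due to excess variance.

**Proposition 4.3 (Selection inside a learnable class).** *Under Assumption 3, fix a finite set $\mathcal H\subseteq\mathcal F$ and put $k=\log|\mathcal H|$. Let $(D_f)_{f\in\mathcal H}$ be any random vector such that, for some $V\ge1$ and $\beta,v\ge0$ and all $f,g\in\mathcal H$,*
$$
|\mathbb ED_f-R(f)|\le\beta,\qquad|D_f-D_g|\le V,\qquad
\operatorname{Var}(D_f-D_g)\le V\operatorname{Var}_Q(\ell_f-\ell_g)+v .
$$
*If $\hat f$ minimizes over $\mathcal H$ the average of $n=\lceil24V\rceil m$ independent copies of $D$, then*
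$$
\mathbb E\,\mathcal E(\hat f)\le2\min_{f\in\mathcal H}\mathcal E(f)+4\beta+4\bar r(m)+\frac{1+2k}{m}+4\sqrt{\frac{vk}{n}} .
$$

Both results are proved in Appendix C.

**Remark 4.1 (Unknown pilot errors).** Run the procedure over a dyadic grid covering $\varepsilon_\rho\in[1/m,m]$ and $\varepsilon_f\in[\sqrt{m^{-1}\log m},\sqrt\Lambda]$. Then select among the outputs using (4.2) on another $\lceil216\Lambda B\rceil m$ triples. A second application of Proposition 4.3 gives the bound of Theorem 4.2, with $12$ in place of $6$ and with $C$ depending on $\Lambda$. This version needs no knowledge of the pilot errors.

### 4.3 Illustrations

**Rich regression classes.** Let $f^*$ belong to a Hölder ball of smoothness $s<d/2$ on $[0,1]^d$, with uniform target design. The Rademacher term in (1.1) is of order at least $n^{-s/d}$. For fixed $B$, Theorem 4.1 applied to a rate-optimal regression estimator gives $\varepsilon_\rho\varepsilon_f+n^{-2s/(2s+d)}$.

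**Problems without uniform convergence.** Bounded convex Lipschitz losses on a Hilbert ball are properly learnable with $r(j)=O(j^{-1/2})$, although uniform convergence can fail [17]. For fixed $B$ and $\Lambda$, Theorem 4.2 gives $\varepsilon_\rho\varepsilon_f+n^{-1/2}$ from any learner with this rate.

**Remark 4.2 (Parametric models).** Theorem 5.1 of [15] states a $1/n$ bound for the DR estimator with no pilot-error term. We do not compare against it, because it fails as stated. Take $P=Q$, $Y\equiv0$, constant predictors $t\in[-1,1]$, and $\hat\rho\equiv\hat f_0\equiv1/2$. The DR empirical risk is $\frac12t^2+\frac12(\frac12-t)^2$. Its minimizer $t=1/4$ has excess risk $1/16$ at every sample size.

## 5 Lower bounds for DR covariate shift adaptation: the number of calls

Theorem 3.1(b) concerns lists that work for every $\Phi$. One might hope that a strong learner, called adaptively, needs far fewer calls. We rule this out for proper learning under squared loss.

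A procedure receives the data and pilots, and accesses $\mathcal F=\{f_1,\dots,f_M\}$ through two kinds of calls:

- A *lookup* submits an index $j$ and receives the whole function $f_j$.
- A *fit* submits finitely many $(w_i,x_i,y_i)$, with $w_i\ge0$ and $|y_i|\le2$. It receives an exact minimizer over $\mathcal F$ of $\sum_iw_i(y_i-f(x_i))^2$, together with its index.

Calls may be adaptive and may use points outside the sample. The procedure outputs an index. The solver's tie-breaking rule is part of the instance.

**Theorem 5.1 (Oracle lower bound).** *There are universal constants $c,M_0$ such that the following holds for all $M\ge M_0$, $0<\varepsilon\le1/24$ and $n_P,n_Q$. For every randomized procedure making at most $M^c$ calls, there is an instance with $B=1$, $\Lambda=2$, functions valued in $\{-1,0,1\}$, and*
$$
\mathsf{Err}_\rho\le24\varepsilon,\qquad\mathsf{Err}_f\le\varepsilon,\qquad\tfrac12\le\rho^*\le2,
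$$
*on which the output has excess risk at least $\varepsilon$ with probability at least $1/2$.*

The proof is in Appendix D. Such a procedure has error of order $\varepsilon$, although the product of pilot errors is $O(\varepsilon^2)$.

**Interpretations and key implications.** Take $M=\lfloor e^{c_1m\varepsilon^2}\rfloor$, where the constant $c_1$ and $\varepsilon$ are small and $m\varepsilon^2$ is at least a large multiple of $\log m$. Least squares has $r(j)\le C\sqrt{j^{-1}\log M}$. Theorem 4.2, applied to the squared loss divided by $9$, gives expected excess risk below $\varepsilon/2$ with $e^{O(m\varepsilon^2)}$ calls. By Theorem 5.1, this accuracy requires $e^{\Omega(m\varepsilon^2)}$ calls. For pilots of comparable accuracy, the exponent in Theorem 4.2 is therefore optimal up to a constant.

The bound on submitted labels matters. Giving source points weights $\delta\hat\rho$ and labels $\hat f_0+(Y-\hat f_0)/\delta$ reproduces the DR correction as $\delta\downarrow0$, up to a term not depending on $f$. Theorem 5.1 says that repeated ordinary fits cannot efficiently replace negative weights or inflated labels.

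## 6 Discussion

Double robustness in prediction does not depend on a special final learner or on uniform convergence. The product of pilot errors bounds the information needed to obtain a target sample, and this information costs only a proportional amount of risk. The procedures make polynomially many calls when $m\varepsilon_\rho\varepsilon_f=O(\log m)$. In general, no proper black-box reduction is efficient.

Our upper bounds are in expectation, and Theorem 4.1 uses known bounds on the pilot errors. The condition on $d\hat K/dK^*$ is automatic in the setting of [15] after rounding, but it is a restriction for general label spaces. We leave open whether Theorem 4.2 extends to improper learners under arbitrary losses.

## A Preliminary facts

The *range* of a vector is its largest coordinate minus its smallest.

**Lemma A.1 (Comparison of maxima).** *Let $\mathcal H$ be finite. Let $U\in\mathbb R^{\mathcal H}$ be a centered random vector of range at most $1$. Let $W$ be a finite sum of independent centered vectors, each of range at most $1$. Suppose that, for some $s\ge0$ and all $f,g$,*
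$$
\mathbb E(W_f-W_g)^2\le\min\{1,\tfrac16\mathbb E(U_f-U_g)^2+s\}.
$$
*Then, for any fixed $z\in\mathbb R^{\mathcal H}$ and independent copies $U^j,W^j$,*
$$
\mathbb E\max_f\Big(z_f+\sum_{j\le m}W_f^j\Big)\le\mathbb E\max_f\Big(z_f+\sum_{j\le m}U_f^j\Big)+\log|\mathcal H|+ms .
$$

*Proof.* Let $\Psi(z)=\log\sum_fe^{z_f}$ and $\pi_f\propto e^{z_f}$, and let a bar denote a $\pi$-average. Since $U$ is centered,
$$
\mathbb E\Psi(z+U)-\Psi(z)=\mathbb E\log\sum_f\pi_fe^{U_f-\bar U}.
$$
We have $e^x\ge1+x+x^2/e$ for $x\ge-1$, and $\operatorname{Var}_\pi(U)\le1/4$. The right side is therefore at least
$$
\mathbb E\log\{1+\operatorname{Var}_\pi(U)/e\}\ge\tfrac13\mathbb E\operatorname{Var}_\pi(U).
$$

By convexity, $\mathbb E(W_f-\bar W)^2\le1$. Applying $e^x\le1+x+x^2$ on $[-1,1]$ to each summand of $W$ gives
$$
\mathbb Ee^{W_f-\bar W}\le e^{\mathbb E(W_f-\bar W)^2}\le1+2\mathbb E(W_f-\bar W)^2.
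$$
Jensen's inequality and $\operatorname{Var}_\pi(W)=\frac12\sum_{f,g}\pi_f\pi_g(W_f-W_g)^2$ now yield
$$
\mathbb E\Psi(z+W)-\Psi(z)\le2\mathbb E\operatorname{Var}_\pi(W)\le\tfrac13\mathbb E\operatorname{Var}_\pi(U)+s.
$$
Thus $\mathbb E\Psi(z+W)\le\mathbb E\Psi(z+U)+s$ for every $z$. Replace the $m$ vectors one at a time, and use $\max_f z_f\le\Psi(z)\le\max_f z_f+\log|\mathcal H|$. ∎

**Lemma A.2 (Large domains).** *Let $\omega(1),\dots,\omega(N)$ be i.i.d. from a law $\nu$ on a finite set. Given $\omega$, let $P$ assign to $(x,y)\in[N]\times\{\pm1\}$ a mass proportional to $\gamma(\omega(x),y)$, where $\gamma>0$ is fixed. A fixed mass may be set aside for one further covariate whose label law does not involve $\omega$. Suppose $Q_X$ does not depend on $\omega$.*

*Fix $n_P,n_Q$ and let $N\to\infty$. Up to total variation $o(1)$ in the joint law of $\omega$ and the data, the $\omega(x)$ are independent given the data. Their law is proportional to $\nu(\cdot)\gamma(\cdot,Y_i)$ if $x$ is the source covariate $X_i$, and is $\nu$ otherwise.*

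*Proof.* The ratio of the normalizer $\sum_{x,y}\gamma(\omega(x),y)$ to its mean is bounded above and below, and tends to one in probability. A source covariate in $[N]$ is repeated with probability $O(n_P^2/N)$. Replacing the normalizer by its mean, discarding samples with repetitions and renormalizing therefore changes the joint law by $o(1)$. The resulting density factorizes as claimed. ∎

**Lemma A.3 (Anti-concentration).** *Let $Z$ be a sum of independent variables, each a function of a uniform element of $\{-1,0,1\}$, with ranges $\sigma_x$. Then*
$$
\mathbb P\Big\{Z\le\mathbb EZ-\tfrac1{30}\big(\textstyle\sum_x\sigma_x^2\big)^{1/2}\Big\}\ge\tfrac1{144}.
$$

*Proof.* Center the summands and put $\varsigma^2=\mathbb EZ^2$, which we may assume positive. Each summand has variance at least $\sigma_x^2/6$ and absolute value at most $\sigma_x$. Hence $\mathbb EZ^4\le9\varsigma^4$. Hölder's inequality gives $\mathbb EZ_-=\frac12\mathbb E|Z|\ge\varsigma/6$. The Paley–Zygmund inequality then gives $\mathbb P(Z_-\ge\varsigma/12)\ge1/144$. Finally, $12\sqrt6<30$. ∎

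## B Proofs for Section 3

Write $\Delta=\rho^*-\hat\rho$, with positive and negative parts $\Delta_\pm$, and set $0/0=0$.

### B.1 Proof of Theorem 3.1(a)

We compare the DR sampler with an *ideal sampler*, which labels target covariates using $K^*$ and has emission probabilities
$$
a^*=p(1-\lambda)\min\{\hat\rho,\rho^*\},\qquad\theta^*=p\{\lambda+(1-\lambda)\Delta_+/\rho^*\}.
$$
All four probabilities $a,a^*,\theta,\theta^*$ are at most $1/4$. Since $a^*+\theta^*\rho^*=p\rho^*$, the example that the ideal sampler emits from a random triple has sub-probability law $pQ$.

Given a triple, a sampler's *outcome* is "source", "nothing", or "target" together with a label. Let $\kappa$ be the expectation, over the triple, of the $\chi^2$-divergence of the ideal outcome law from the DR outcome law.

**Lemma B.1.** $\kappa\le6\Lambda p\eta$.

*Proof.* Put $\Xi=(a^*-a)^2/a+(\theta^*-\theta)^2/\theta$. Here $a,a^*$ are evaluated at $X$, and $\theta,\theta^*,b$ at $X'$. The conditional divergence equals
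$$
\Xi+\frac{\theta^{*2}b^2}{\theta}+\frac{(a^*+\theta^*-a-\theta)^2}{1-a-\theta}.
$$
The last term is at most $4(a^*-a)^2+4(\theta^*-\theta)^2\le\Xi$. Since $b^2\le\Lambda-1$, the middle term is at most $2\theta b^2+2(\Lambda-1)\Xi$. Therefore
$$
\kappa\le2\Lambda\,\mathbb E\,\Xi+2Q_X(\theta b^2).
$$

Using $(1-\lambda)/\lambda=\hat\rho/\tau$, we have the pointwise bounds
$$
\frac{(a^*-a)^2}{a}\le\frac{p\Delta_-^2}{\tau},\qquad
\rho^*\frac{(\theta^*-\theta)^2}{\theta}=p(1-\lambda)\frac{\hat\rho}{\rho^*}\frac{\Delta_+^2}{\tau}\le\frac{p\Delta_+^2}{\tau}.
$$
Hence $\mathbb E\,\Xi\le p\varepsilon_\rho^2/\tau=p\eta$.

Also $\lambda\rho^*\le\tau+\Delta_+$. The Cauchy–Schwarz inequality gives
$$
Q_X(\theta b^2)\le p(\tau\varepsilon_f^2+\sqrt\Lambda\,\varepsilon_\rho\varepsilon_f)\le2\Lambda p\eta .
$$
Combining the bounds proves the lemma. ∎

**Lemma B.2.** *Consider an implemented sampler and an ideal sampler whose expected $\chi^2$-divergence is at most $\kappa$. Suppose the ideal one emits with sub-probability law $p\tilde Q$, where $\tilde Q$ is a probability measure. If $n_0=2m/p$ and $T\ge m^2e^{n_0\kappa}$, then every $[0,1]$-valued $\Phi$ satisfies*
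$$
\mathbb E\min_t\Phi(S_t)\le\mathbb E_{S\sim\tilde Q^{\otimes m}}\Phi(S)+4/m.
$$

*Proof.* Let $L$ be the likelihood ratio of an ideal run to an implemented run, given the pool. Draw the pool and then an ideal run. By independence of the triples, $\mathbb EL\le(1+\kappa)^{n_0}\le e^{n_0\kappa}$.

Set $\Gamma=me^{n_0\kappa}$, and let $\delta$ be the ideal probability of $\{L>\Gamma\}$ given the pool. Markov's inequality gives $\mathbb E\delta\le1/m$.

For the analysis only, mark each implemented run independently with probability $L\mathbf 1\{L\le\Gamma\}/\Gamma$. Given the pool, each run is marked with probability $(1-\delta)/\Gamma$. No run is marked with probability at most $e^{-m(1-\delta)}\le\delta+e^{-m}$, by convexity. If some run is marked, the first such run has the ideal law conditioned on $L\le\Gamma$. This is within total variation $\delta$ of the ideal law. Thus
$$
\mathbb E\min_t\Phi(S_t)\le\mathbb E\,\Phi(\text{ideal run})+2/m+e^{-m}.
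$$

Averaged over the pool, an ideal run emits a $\mathrm{Bin}(n_0,p)$ number of i.i.d. draws from $\tilde Q$. This number has mean $2m$ and is below $m$ with probability at most $e^{-m/4}$. Finally, $e^{-m}+e^{-m/4}\le2/m$. ∎

By Lemma B.1, $n_0\kappa\le12\Lambda m\eta$. Part (a) follows from Lemma B.2 with $\tilde Q=Q$.

### B.2 Proof of Theorem 3.1(b)

Put $u=\varepsilon_\rho/(8\varepsilon_f)$. Let $\xi(x),\xi'(x)$, for $x\in[N]$, be independent uniform signs. On the covariate space $\{0\}\cup[N]$, define the following instance.

- $Q_X$ spreads mass $u$ uniformly over $[N]$ and puts the rest at $0$.
- $P_X$ spreads mass $1/2$ over $[N]$ proportionally to $1+\varepsilon_f\xi$ and puts the rest at $0$.
- Labels are $\pm1$, with mean $\varepsilon_f\xi'(x)$ on $[N]$ and mean zero at $0$.

Take $\hat K$ uniform, $\hat\rho=2u$ on $[N]$, and $\hat\rho(0)=2(1-u)$. Then $b\le\varepsilon_f$ and $|\Delta|\le8u\varepsilon_f=\varepsilon_\rho$, so Assumption 2 holds.

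Call a data set *typical* if its covariates in $[N]$ are distinct, their number $k$ is at least $mu/2$, and
$$
\sum_{(x,y):\,x\in[N]}\{y\xi'(x)-\xi(x)\}\ge k\varepsilon_f/2 .
$$
Let $\Phi$ be the indicator of not being typical. All probabilities below also average over the signs.

In a target sample, $k\ge mu/2$ except with probability $e^{-mu/8}$, and repetitions in $[N]$ have probability $o(1)$ as $N\to\infty$. Given distinct covariates, the summands are independent, lie in $[-2,2]$, and have mean $\varepsilon_f$. Hoeffding's inequality gives
$$
\mathbb E\Phi(S)\le2e^{-mu\varepsilon_f^2/64}+o(1)=2e^{-m\eta/512}+o(1).
$$

For the synthetic data sets, apply Lemma A.2 and condition on the observations and the method's randomness. At an observed source covariate, $\xi$ has mean $\varepsilon_f$, and $y\xi'$ has mean at most $\varepsilon_f$ for either choice of $y$. Elsewhere both have mean zero. Every summand therefore has non-positive mean. By Hoeffding's inequality, each $S_t$ is typical with probability at most $e^{-m\eta/512}$. Hence
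$$
\mathbb E\min_t\Phi(S_t)-\mathbb E\Phi(S)\ge1-(T+2)e^{-m\eta/512}-o(1)\ge\tfrac58-o(1).
$$
For large $N$, some realization of the signs gives the claim. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Condition on the candidates and fix one of them, $f$. The update (4.1) keeps the weights positive and preserves their sum.

Let $\mu$ be the sub-probability law of the example that the DR sampler emits from a fresh triple. The squared Hellinger distance is at most the $\chi^2$-divergence, so data processing gives $\int(\sqrt{d\mu}-\sqrt{p\,dQ})^2\le\kappa$. For $|\psi|\le1$, it follows that
$$
|\mu\psi-pQ\psi|\le\int|\psi|\,\big|\sqrt{d\mu}-\sqrt{p\,dQ}\big|\,\Big(2\sqrt{p\,dQ}+\big|\sqrt{d\mu}-\sqrt{p\,dQ}\big|\Big)\le pQ\psi^2+2\kappa .\tag{C.1}
$$

Put $\alpha=1/90$, $u_i=(f-g_i)(y-g_i)$ and $\psi_i=\log(1+\alpha u_i)$. Since $|u_i|\le6$, we have
$$
\psi_i\ge\alpha u_i-\alpha^2u_i^2,\qquad|\psi_i|\le2\alpha|u_i|\le1.
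$$
Moreover, $u_i^2\le9(f-g_i)^2$ and $R(g_i)-R(f)=2Qu_i-Q(f-g_i)^2$. Thus (C.1) yields
$$
\mu\psi_i\ge p\alpha\{Qu_i-45\alpha Q(f-g_i)^2\}-2\kappa=\frac{p\alpha}{2}\{R(g_i)-R(f)\}-2\kappa .
$$

The left side is the conditional expected increment of the log-weight of $f$. That log-weight starts at $-\log T$ and never exceeds zero. Sum over the $n_0=2m/p$ triples and use the convexity of $R$ to obtain
$$
\mathbb ER(\hat g)-R(f)\le\frac{90(\log T+2n_0\kappa)}{m}\le C\Big(\Lambda\eta+\frac{\log m}{m}\Big).
$$
Choose the best candidate $f$, and apply Theorem 3.1(a) to $\Phi(S)=\mathbb E[R(\mathcal A(S))\mid S]/9$. ∎

### C.2 Proof of Proposition 4.3

We first show that learnability limits how far the minimal empirical risk can fall below $R^*$. For i.i.d. $Z_i\sim Q$, put
$$
\Omega_l=\mathbb E\sup_{f\in\mathcal F}\sum_{i\le l}\{R^*-\ell_f(Z_i)\}.
$$

**Lemma C.1.** *Under Assumption 3, $\Omega_m\le1+4m\bar r(m)$.*

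*Proof.* Draw $j$ indices from $[l]$ uniformly with replacement, and let $I$ be the set of indices drawn. Let $\tilde f$ be the output of $\mathcal A$ on the corresponding $j$ examples. Assumption 3, applied to the empirical distribution of $Z_1,\dots,Z_l$, gives
$$
\mathbb E\sum_{i\le l}\ell_{\tilde f}(Z_i)\le lR^*-\Omega_l+l\,r(j).
$$

Now condition on the indices. For $i\notin I$, the example $Z_i$ is independent of $\tilde f\in\mathcal F$, so its expected loss is at least $R^*$. The expected total loss over $I$ is at least $|I|R^*-\Omega_{|I|}$. Therefore
$$
\Omega_l\le l\,r(j)+\max_{i\le j}\Omega_i .
$$

With $A_s=\max_{l\le2^s}\Omega_l$, this gives $A_{s+1}\le A_s+2^{s+1}r(2^s)$, and $A_0\le1$. If $2^{s-1}<m\le2^s$, the monotonicity of $r$ yields
$$
\Omega_m\le1+\sum_{i<s}2^{i+1}r(2^i)\le1+4\sum_{j\le m}r(j).\qquad∎
$$

We turn to the proposition. It is trivial if $k=0$ or $k\ge m/2$, so assume otherwise. Let $N_f$ be $\mathbb ED_f$ minus the sample average of $D_f$, and let $f^\circ$ minimize $R$ over $\mathcal H$. The definition of $\hat f$ gives
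$$
\mathcal E(\hat f)\le\mathcal E(f^\circ)+2\beta+N_{\hat f}-N_{f^\circ}.
$$
Multiply by two, subtract $\mathcal E(\hat f)$, and take expectations:
$$
\mathbb E\,\mathcal E(\hat f)\le2\mathcal E(f^\circ)+4\beta+\mathbb E\max_{f\in\mathcal H}\{2N_f-\mathcal E(f)\}.\tag{C.2}
$$

Let $q=\lceil24V\rceil$ and $\alpha=\min\{1/2,\sqrt{qk/(4vm)}\}$, with $\alpha=1/2$ if $v=0$. For independent copies $D^i$ and for $Z\sim Q$, define
$$
W_f=\frac{2\alpha}{q}\sum_{i\le q}(\mathbb ED_f-D_f^i),\qquad U_f=\alpha\{R(f)-\ell_f(Z)\},\qquad z_f=-\alpha m\,\mathcal E(f).
$$
The vector $U$ and each summand of $W$ have range at most one. With $s=4\alpha^2v/q\le k/m<1/2$,
$$
\mathbb E(W_f-W_g)^2\le\frac{4\alpha^2}{q}\{V\operatorname{Var}_Q(\ell_f-\ell_g)+v\}\le\tfrac16\mathbb E(U_f-U_g)^2+s\le1 .
$$
So Lemma A.1 applies. Splitting the $n=qm$ observations into $m$ blocks, we have
$$
z_f+\sum_{j\le m}W^j_f=\alpha m\{2N_f-\mathcal E(f)\},\qquad z_f+\sum_{j\le m}U^j_f=\alpha\sum_{j\le m}\{R^*-\ell_f(Z_j)\}.
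$$
Consequently,
$$
\mathbb E\max_f\{2N_f-\mathcal E(f)\}\le\frac{\Omega_m}{m}+\frac{k}{\alpha m}+\frac{4\alpha v}{q}\le\frac{\Omega_m}{m}+\frac{2k}{m}+4\sqrt{\frac{vk}{n}} .
$$
Combine this with (C.2) and Lemma C.1. ∎

### C.3 Proof of Theorem 4.2

**Quality of the list.** We claim that
$$
\mathbb E\min_t\mathcal E(f_t)\le r(m)+2\eta+4/m.\tag{C.3}
$$
Take $\Phi(S)=\mathbb E[\mathcal E(\mathcal A(S))\mid S]$. If $\varepsilon_\rho\le B\varepsilon_f$, then $\zeta=\eta$ and (C.3) follows from Theorem 3.1(a).

Otherwise $\lambda\equiv1$, so $a=0$ and $\theta=p$. Let $\tilde K=K^*$ where $\rho^*\le2B$ and $\tilde K=\hat K$ elsewhere, and put $\tilde Q=Q_X\otimes\tilde K$. Use the ideal sampler that emits $X'$ with probability $p$ and labels it by $\tilde K$. Its expected divergence is
$$
p\,Q_X(b^2\mathbf 1\{\rho^*\le2B\})\le2pB\varepsilon_f^2=2p\zeta,
$$
so Lemma B.2 applies. By the Cauchy–Schwarz inequality, $|(K^*-\hat K)\ell_f|\le b/2$. Where $\rho^*>2B$, we have $\rho^*\le2\Delta$. Hence $|\tilde Q\ell_f-Q\ell_f|\le P_X(|\Delta|b)\le\eta$ for every $f$. Assumption 3 under $\tilde Q$ now gives (C.3).

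**Bias and variance of the DR risk.** For (4.2),
$$
|\mathbb ED_f-R(f)|=|P_X\{\Delta\,(K^*-\hat K)\ell_f\}|\le\eta/2,\qquad|D_f-D_g|\le2B+1.
$$
Let $u=\ell_f-\ell_g-Q(\ell_f-\ell_g)$. We have $Q_X(\hat Ku)^2\le\Lambda Qu^2$, $|u-\hat Ku|\le2$ and $\hat\rho^2\le2B\rho^*+\Delta^2$. The source and target terms of (4.2) are independent, so
$$
\operatorname{Var}(D_f-D_g)\le P\{\hat\rho^2(u-\hat Ku)^2\}+Q_X(\hat Ku)^2\le9\Lambda B\,Qu^2+4\varepsilon_\rho^2 .
$$

**Selection.** Condition on the list and apply Proposition 4.3 with $V=9\Lambda B$, $v=4\varepsilon_\rho^2$ and $\beta=\eta/2$. Here $k\le12\Lambda m\zeta+3\log m$.

Since $\zeta\le B\varepsilon_f^2$ and $\log m\le m\varepsilon_f^2$, we have $k\le15\Lambda Bm\varepsilon_f^2$. This gives $4\sqrt{vk/n}\le3\eta$. Since $\zeta\le\eta$, we also have $k/m\le12\Lambda\eta+3m^{-1}\log m$. The theorem follows from (C.3) and $r(m)\le\bar r(m)$. ∎

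## D Proofs for Section 5

### D.1 The construction

Let $h,g_1,\dots,g_M$ be independent uniform functions from $[N]$ to $\{-1,0,1\}$, and let $J$ be an independent uniform index in $[M]$. Put $f_J=h$ and $f_j=g_j$ for $j\ne J$. The solver returns the least minimizing index other than $J$, if there is one, and returns $J$ otherwise.

Let $Q_X$ be uniform and
$$
P(x,y)\propto\{1+24\varepsilon h(x)^2\}\{1+\varepsilon h(x)y\},\qquad y=\pm1 .
$$
Take $\hat\rho\equiv1$ and $\hat K$ uniform. Then $f^*=\varepsilon h$, $b\le\varepsilon$, $|\rho^*-1|\le24\varepsilon$ and $1/2\le\rho^*\le2$. By the law of large numbers, $R(g_j)-R(h)\to4\varepsilon/3$ in probability as $N\to\infty$, for every $j$. It thus suffices to show that the procedure is unlikely to output $J$.

Up to a constant, the objective of a fit is
$$
G(f)=\sum_xG_x(f(x)),\qquad G_x(t)=w_x(t^2-2y_xt),\qquad w_x\ge0,\quad|y_x|\le2 .
$$

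We work under the approximating law of Lemma A.2. Given the data, the values $h(x)$ are independent, and are uniform off the source sample. At a source point with label $Y$, their law is proportional to $(1+24\varepsilon t^2)(1+\varepsilon tY)$. Each value then has probability at least $1/5$, and
$$
\mathbb Eh(x)^2-\frac23=\frac{16\varepsilon}{3+48\varepsilon},\qquad|\mathbb Eh(x)|\le\frac{4\varepsilon}{3+48\varepsilon}.
$$
Therefore, for a uniform function $g$ and every admissible objective,
$$
\mathbb E[G_x(h(x))\mid\text{data}]\ge\mathbb EG_x(g(x))\qquad\text{for all }x.\tag{D.1}
$$
On average, no fit favors the best function $h$ over a random one. The next lemma turns this into a tail bound, using a head–tail decomposition in the style of [16].

**Lemma D.1.** *Let $s\ge1$ be an integer and $N\ge10s$. For each fixed objective $G$, there is a threshold $\vartheta(G)$ such that*
$$
\mathbb P\{G(g)\le\vartheta(G)\}\ge e^{-16s},\qquad\mathbb P\{G(h)<\vartheta(G)\mid\text{data}\}\le2e^{-s/900}.
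$$

*Proof.* Let $\sigma_x$ be the range of $G_x$. Call $10s$ points with the largest ranges the *head*, and the other points the *tail*. Let $\sigma$ be the smallest range in the head. Put $v=\sum_{\rm tail}\sigma_x^2$ and $d=\frac1{30}\sqrt{sv/2}$, and define
$$
\vartheta(G)=\sum_{\rm head}\min G_x+\sum_{\rm tail}\mathbb EG_x(g(x))+s\sigma-d .
$$

*The function $h$.* Except with probability $e^{-s/5}$, it maximizes $G_x$ at $s$ or more head points. Its head sum then exceeds the minimum by at least $s\sigma$. By (D.1) and Hoeffding's inequality, its tail sum is at least $\sum_{\rm tail}\mathbb EG_x(g(x))-d$, except with probability $e^{-s/900}$. This proves the second bound.

*The function $g$.* It minimizes every head term with probability at least $3^{-10s}$, independently of the tail.

If $v\le2s\sigma^2$, then $d\le s\sigma$, and it suffices that the tail sum be at most its mean. By Lemma A.3, this has probability at least $1/144$.

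Otherwise each tail point has $\sigma_x^2<v/(2s)$. A greedy partition splits the tail into $s$ blocks, each with $\sum\sigma_x^2\ge v/(2s)$. Applying Lemma A.3 to every block, the tail sum falls at least $d$ below its mean with probability at least $144^{-s}$.

Since $3^{10}\cdot144<e^{16}$, the first bound follows in both cases. ∎

### D.2 Proof of Theorem 5.1

Let $s=\lfloor\frac1{32}\log M\rfloor$, and suppose the procedure makes at most $T\le M^c$ calls. Define its *null run* by answering every call using $g_1,\dots,g_M$, with ties broken by least index. The null run is independent of $J$, and is independent of $h$ given the data. Consider three events.

1. *Some fit $G$ in the null run has $\min_jG(g_j)>\vartheta(G)$.* Fix a sequence of fewer than $T$ indices as the answers so far. The next call is then determined by the data, the procedure's randomness and the functions with those indices. It is independent of the remaining functions, of which there are at least $M-T$. By Lemma D.1 and a union bound over sequences, this event has probability at most
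$$
(M+1)^T\exp\{-(M-T)/\sqrt M\}.
$$
2. *Some fit $G$ in the null run has $G(h)<\vartheta(G)$.* By Lemma D.1, this has probability at most $2Te^{-s/900}$.
3. *The index $J$ is looked up, returned or output in the null run.* This has probability at most $(T+1)/M$.

With $c=1/60000$ and $M$ large enough, these probabilities sum to at most $1/4$, uniformly in $N$.

Outside the three events, each fit in the null run returns some $j\ne J$ with $G(g_j)\le\vartheta(G)\le G(h)$. The real solver returns the same answer, and all lookups also agree. By induction over the calls, the real run coincides with the null run and outputs an index other than $J$.

Letting $N\to\infty$ makes the error in Lemma A.2 vanish. The excess risk is therefore at least $\varepsilon$ with probability at least $3/4-o(1)$. For large $N$, some realization of $(h,g_1,\dots,g_M,J)$ gives the required instance. ∎
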